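# Nesting and commutativity characterise approximate quantum secret sharing of observable algebras

Claude

*Autonomous unpublished manuscript*

**Abstract.** Assign to every set of players an algebra of observables of a finite-dimensional quantum secret. We ask for schemes in which each set reconstructs its algebra with arbitrarily small error and learns nothing else. We show that such schemes exist if and only if the algebras of nested sets are nested and the algebras of disjoint sets commute. Secrecy is perfect, and the shares are finite-dimensional, with no restriction on their size. The reconstruction error cannot always be removed, but it can when the algebras are spanned by elements of one finite unitary group. As an application we disprove, for every $k\ge3$, the conjecture of Chien, Mukherjee and Zhandry that an access structure can be realised from $k$ copies of a pure secret only if its disjointness graph is $k$-colourable.

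## I. Introduction

In secret sharing, a dealer splits a secret among $n$ players so that only the sets in an access structure $\Gamma$ can recover it [1]. For a classical secret, every monotone $\Gamma$ can be realised [2]. In quantum secret sharing (QSS) [3], no-cloning forces any two authorised sets to intersect, and Gottesman [4] and Smith [5] proved that nothing more is required. Approximate QSS tolerates a small error [6]. Ouyang et al. [7] showed that the best fidelity with which a set of players reconstructs the secret is fixed by a Rényi entanglement-assisted capacity of the channel to everyone else. Their theorem evaluates a given scheme, one cut at a time. It leaves open which patterns of reconstructability and secrecy can be achieved across all cuts at once.

The question is most interesting when sets have partial access. Information that a set can recover without loss is described by an algebra of observables [8], and the duality between recovery and secrecy extends to this setting [9]. Such algebras describe the intermediate sets of stabiliser schemes [10] and the bulk regions of holographic codes [11, 12]. Two constraints are evident: a larger set knows at least as much, and observables recovered by disjoint sets commute.

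These constraints are known to suffice in special cases. If each algebra is trivial or full, this is the theorem of [4, 5]. The case of two tensor factorisations of the secret, assigned to two crossing cuts of four players, corresponds to non-local quantum computation. That task is always possible approximately [13, 14], and has multiparty extensions [15], but it is generically impossible exactly [16]. Random matrices on overlapping tensor factors realise families whose non-commuting members are freely independent [17]. We know of no earlier result for arbitrary algebras. The difficulty is that different cuts can call for incompatible factorisations of the secret, while a single set of shares must serve them all.

Here we prove that the two constraints always suffice for a finite-dimensional secret, with perfect secrecy and arbitrarily small reconstruction error. Designing an approximate scheme therefore reduces to finding commuting matrices. We apply this to a dealer who holds $k$ copies of a pure secret. Chien, Mukherjee and Zhandry [18] conjectured that graph colouring decides which access structures are then feasible, and proved this for $k\le2$. We give error-free counterexamples for every $k\ge3$.

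## II. Main result

All quantum systems are finite-dimensional. An *algebra* on $H$ is a $*$-subalgebra $M\subseteq B(H)$ containing $I$, and $M'$ is its commutant. Homomorphisms preserve adjoints but need not be unital. We write $\|\cdot\|$ for the operator norm and $D_\diamond$ for half the diamond-norm distance.

Let the secret live in $H$, with $\dim H=d$. An encoding is a channel $\mathcal E$ from $H$ to $H_1\otimes\cdots\otimes H_n$. A set $A\subseteq\{1,\dots,n\}$ with complement $\bar A$ receives the output of $\mathcal N_A=\operatorname{tr}_{\bar A}\circ\,\mathcal E$.

A *specification* assigns an algebra $M_A$ on $H$ to every $A$, with $M_\emptyset=\mathbb CI$. The ideal view of $A$ is the channel
$$
\mathcal P_A(\rho)=\int u\rho u^\dagger\,du, \tag{1}
$$
where $u$ is Haar distributed on the unitary group of $M_A'$. This map is its own adjoint and projects onto $M_A$. It keeps the observables in $M_A$ and erases everything else.

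We call $\mathcal E$ *$\delta$-reconstructable* if for every $A$ there is a channel $\mathcal R_A$ with
$$
D_\diamond(\mathcal R_A\circ\mathcal N_A,\mathcal P_A)\le\delta .
$$
We call it *$\delta$-secret* if for every $A$ there is a channel $\mathcal S_A$ with
$$
D_\diamond(\mathcal N_A,\mathcal S_A\circ\mathcal P_A)\le\delta .
$$
Ordinary authorised sets have $M_A=B(H)$, and forbidden sets have $M_A=\mathbb CI$.

**Theorem 1.** *For any specification, the following are equivalent.*

- *(a) $M_A\subseteq M_B$ whenever $A\subseteq B$, and $M_A$ commutes with $M_B$ whenever $A\cap B=\emptyset$.*
- *(b) For every $\delta>0$, some encoding is $\delta$-reconstructable and $0$-secret.*
- *(c) For every $\delta>0$, some encoding is $\delta$-reconstructable and $\delta$-secret.*

*If (a) holds and there is a finite group $G$ of unitaries on $H$ such that $M_A\cap G$ spans $M_A$ for every $A$, then some encoding is $0$-reconstructable and $0$-secret.*

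The error cannot be removed in general, even for $n=d=4$. We deduce this from [16] in the Supplemental Material.

The theorem also covers noisy decoders. Let $S$ be an isometry from a secret into $H$. For each nonempty $A$, let $\mathcal D_A$ be a channel with input $H$, and suppose that the adjoints $\mathcal D_A^\dagger$ have commuting ranges for disjoint sets. Let $M_A$ be generated by the ranges of $\mathcal D_B^\dagger$ for nonempty $B\subseteq A$. Then (a) holds and $\mathcal D_A=\mathcal D_A\circ\mathcal P_A$. So one scheme lets every $A$ obtain $\mathcal D_A(S\rho S^\dagger)$ to any desired accuracy. Conversely, the decoders of any actual scheme are of this form.

Next we state the application. Let $\Gamma$ be a monotone access structure with $\emptyset\notin\Gamma$. Its *disjointness graph* $X_\Gamma$ has the minimal authorised sets as vertices, with edges between disjoint sets. A *$k$-copy scheme* encodes $\psi^{\otimes k}$, for an unknown unit vector $\psi\in\mathbb C^q$, so that the state of each unauthorised set is independent of $\psi$. The scheme has *fidelity $F$* if, for every $\psi$, each authorised set can output a state $\rho$ with $\langle\psi|\rho|\psi\rangle\ge F$. Conjecture 6 of [18] asserts that a $k$-copy scheme of fidelity $1$ exists if and only if $X_\Gamma$ is $k$-colourable.

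**Theorem 2.**

*(i) Suppose there are unit vectors $f_A\in\mathbb C^k$, indexed by the vertices of $X_\Gamma$, that are orthogonal for adjacent vertices. Then for all $q$ and all $\delta>0$, $\Gamma$ has a $k$-copy scheme of fidelity $1-\delta$.*

*(ii) For every $k\ge3$ there is a $\Gamma$ such that $X_\Gamma$ is not $k$-colourable, yet $\Gamma$ has a $k$-copy scheme of fidelity $1$ for all $q$.*

*Proof of Theorem 1.* Clearly (b) implies (c). Assume (c), and let $V$ be a Stinespring isometry of the encoding. For a unitary $u\in M_A$, the operator $\hat u=\mathcal R_A^\dagger(u)$ is a contraction on the shares of $A$, and $\|V^\dagger\hat uV-u\|\le2\delta$. Hence
$$
\|\hat uV-Vu\|^2\le\|2I-u^\dagger V^\dagger\hat uV-V^\dagger\hat u^\dagger Vu\|\le4\delta. \tag{2}
$$
If $B$ is disjoint from $A$ and $v\in M_B$ is unitary, then $\hat u$ and $\hat v$ commute, and (2) gives $\|uv-vu\|\le8\sqrt\delta$. If $A\subseteq B$, then $V^\dagger\hat uV=\mathcal N_B^\dagger(\hat u\otimes I)$ is within $2\delta$ of $M_B$ by secrecy, so $u$ is within $4\delta$ of $M_B$. Unitaries span any algebra, so letting $\delta\to0$ proves (a).

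To prove that (a) implies (b), we pass to graphs. A *system* on a finite graph $X$ consists of a space $H$ and an algebra $M_v$ on $H$ for each vertex $v$, such that $M_u$ and $M_v$ commute for adjacent vertices, written $u\sim v$. A *model* of the system consists of:

- finitely many registers, each with a possibly empty set of pairwise non-adjacent vertices, called its *owners*;
- an isometry $W$ from $H$ into the tensor product of the registers;
- for each $v$, a homomorphism $\theta_v$ from $M_v$ to the operators on the registers that $v$ owns.

The *error* at $v$ is the maximum of $\|\theta_v(x)W-Wx\|$ over $x\in M_v$ with $\|x\|\le1$. The core of the proof is the following lemma.

**Lemma 3.** *Consider a system on a graph $X$ that is properly coloured with colours $1,\dots,c$.*

*(i) For every $\delta>0$ there is a model with error at most $\delta$ at every vertex, and error $0$ at every vertex of colour $1$.*

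*(ii) Suppose $G$ is a finite group of unitaries on $H$ such that $M_v\cap G$ spans $M_v$ for every $v$ not of colour $1$. Then there is a model with error $0$ at every vertex.*

We also use two facts, proved in the Supplemental Material.

**(F1)** Any model can be converted, with the same errors, into one in which every register has at most two owners.

**(F2)** Let $M$ be spanned by a group $K$ of unitaries. Let $R$ be a unitary representation of $K$ and $T$ an isometry, with $R(h)T=Th$ for all $h\in K$. Then there is a homomorphism $\theta:M\to\operatorname{span}R(K)$ with $\theta(x)T=Tx$.

We first deduce (b) from the lemma. Add a party $0$ for the environment, and introduce two kinds of vertices:

- for each nonempty $A$, a vertex $r_A$ with algebra $M_A$ and support $A$;
- for each $A$, a vertex $s_A$ with algebra $M_A'$ and support $\bar A\cup\{0\}$.

Join two vertices when their supports are disjoint. Since $r_B\sim s_A$ means $B\subseteq A$, condition (a) says that this is a system. The vertices $s_A$ are pairwise non-adjacent. Give them colour $1$, and give every other vertex a colour of its own.

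Take a model from Lemma 3(i) and apply (F1). Non-adjacent vertices have intersecting supports, so we can hand each register to a party that lies in the supports of all its owners. Then $\theta_v$ acts only on the support of $v$. Let $\mathcal E$ apply $W$ and discard party $0$.

For secrecy, let $a$ act on the shares of $A$, and let $x\in M_A'$. The error at $s_A$ is zero and $\theta_{s_A}(x)$ commutes with $a$, so
$$
W^\dagger aWx=W^\dagger a\,\theta_{s_A}(x)W=W^\dagger\theta_{s_A}(x)\,aW=xW^\dagger aW .
$$
Thus $\mathcal N_A^\dagger(a)\in M_A''=M_A$, which gives $\mathcal N_A=\mathcal N_A\circ\mathcal P_A$.

Reconstruction is trivial for $A=\emptyset$. Otherwise define a channel $\mathcal R_A$ by
$$
\mathcal R_A^\dagger(x)=\theta_{r_A}(\mathcal P_A(x))+\frac{\operatorname{tr}x}{d}\bigl(I-\theta_{r_A}(I)\bigr). \tag{3}
$$
Then $\|W^\dagger\mathcal R_A^\dagger(x)W-\mathcal P_A(x)\|\le2\delta\|x\|$. Stabilising the norm costs at most a factor $d$, so $D_\diamond(\mathcal R_A\circ\mathcal N_A,\mathcal P_A)\le d\delta$. As $\delta$ is arbitrary, (b) follows. Using Lemma 3(ii) instead gives the last sentence of the theorem.

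It remains to prove Lemma 3, which we do by induction on $c$. For $c=1$, take a single register $H$ owned by all vertices. The induction has three steps.

**First step: removing vertices with a finite key.** Let $Y$ be an independent set of $X$. Let $G$ be a finite group of unitaries on $H$ such that $G_y=M_y\cap G$ spans $M_y$ for each $y\in Y$. We will rotate the secret by a superposition of keys $g\in G$, so that the vertices of $Y$ can act on the key instead of on the secret. The price is that every other vertex splits into copies, as in the doubling constructions for subgroups of graph products (see, for example, [19]).

For $u\notin Y$, let $K_u$ be the subgroup generated by the groups $G_y$ with $y\in Y$ and $y\sim u$. It commutes with $M_u$. So for a coset $\alpha=gK_u$ and $x\in M_u$, the operator $x^\alpha=gxg^\dagger$ is well defined.

Define a graph $\tilde X$ with vertices $(u,\alpha)$, where $u\notin Y$ and $\alpha\in G/K_u$, by
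$$
(u,\alpha)\sim(w,\beta)\iff u\sim w\ \text{ and }\ \alpha\cap\beta\ne\emptyset .
$$
The algebras $M_{(u,\alpha)}=\{x^\alpha:x\in M_u\}$ form a system on $\tilde X$, because two adjacent ones are obtained from commuting algebras by conjugating with the same $g$. Give $(u,\alpha)$ the colour of $u$.

*Claim.* Any model $(\tilde W,\tilde\theta)$ of this system yields a model of the original system. Its error is zero on $Y$, and its error at $u\notin Y$ is at most the largest error at a vertex $(u,\alpha)$.

By (F1), assume that each register has at most two owners. Call a register *contested* if it has owners $(u,\alpha)$ and $(w,\beta)$ with $u\sim w$. Then $\alpha\cap\beta=\emptyset$, so no key value makes both owners need it. The new model has the following registers.

- Each uncontested register is kept, with every owner $(u,\alpha)$ replaced by $u$.
- Each contested register is given to the vertices of $Y$. For each of its two former owners we add a blank register of the same dimension, called that owner's *slot*.
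- A key register $\mathbb C^G$ is owned by the vertices of $Y$.
- For each $u\notin Y$ we add a blank label register $\mathbb C^{G/K_u}$.

The label of $u$, and the slots of all the vertices $(u,\alpha)$, are owned by $\{u\}\cup\{y\in Y:y\not\sim u\}$. All these owner sets are independent in $X$.

Let $C_{u,\alpha}$ be a unitary that takes the blank label of $u$ to $|\alpha\rangle$ and swaps each contested register of $(u,\alpha)$ with the corresponding slot of $(u,\alpha)$. Put
$$
C_u=\sum_{g\in G}|g\rangle\langle g|\otimes C_{u,gK_u}.
$$
For fixed $g$, the unitaries $C_{u,gK_u}$ for different $u$ act on disjoint registers, because the two cosets of a contested register are disjoint. So the $C_u$ commute. Let $C=\prod_uC_u$, and define $W=CW_0$, where
$$
W_0\psi=|G|^{-1/2}\sum_{g\in G}|g\rangle\otimes\tilde Wg\psi\otimes|\text{blank}\rangle. \tag{4}
$$

Consider $y\in Y$ and $h\in G_y$. The translation $R(h)|g\rangle=|gh^{-1}\rangle$ satisfies $R(h)W_0=W_0h$, so $CR(h)C^\dagger W=Wh$. If $u\sim y$, then $h\in K_u$ and $R(h)$ commutes with $C_u$. Only the factors $C_u$ with $u\not\sim y$ survive in $CR(h)C^\dagger$, which therefore acts only on registers owned by $y$. Now (F2) gives $\theta_y$ with zero error.

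For $u\notin Y$, define the homomorphism
$$
\theta_u(x)=\sum_{\alpha\in G/K_u}|\alpha\rangle\langle\alpha|\otimes\tilde\theta^{\rm slot}_{(u,\alpha)}(x^\alpha).
$$
The projectors act on the label of $u$. The superscript means that each contested register is replaced by its $(u,\alpha)$-slot. In the branch with key $g$ we have $\alpha=gK_u$ and $x^\alpha g=gx$, and $C$ moves the contested registers of $(u,\alpha)$ into exactly these slots. Hence
$$
(\theta_u(x)W-Wx)\psi=C\,|G|^{-1/2}\sum_g|g\rangle\otimes\bigl(\tilde\theta_{(u,\alpha)}(x^\alpha)\tilde W-\tilde Wx^\alpha\bigr)g\psi\otimes|\text{blank}\rangle .
$$
The branches are orthogonal, and the claim follows.

This already proves (ii). Take $Y$ to be the vertices of colour $c$. Then $\tilde X$ has $c-1$ colours, and its system satisfies the hypothesis of (ii) with the same $G$.

**Second step: building blocks.** For (i), the algebras of a whole colour class need not be spanned by elements of one finite group. Nor can we simply remove their vertices one at a time, since each removal multiplies the remaining ones. We will instead treat these vertices on separate tensor factors.

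Call a system *realisable* if it satisfies the conclusion of (i). Let $c\ge2$, and assume that all systems with colours $1,\dots,c-1$ are realisable. Let $Y$ be the set of vertices of colour $c$, and $Z$ the set of the others. Call a vertex *idle* if its algebra is $\mathbb CI$. An idle vertex needs no register and can be ignored. The following systems on $X$ are realisable.

1. *Systems in which all of $Z$ is idle.* Use one register owned by $Y$.

2. *Systems in which all of $Y$ is idle, except possibly one vertex $y$.* The algebra $M_y$ is a direct sum of matrix algebras, so it is spanned by the finite group of blockwise signed permutation matrices. Ignore the other vertices of $Y$, and apply the first step to $\{y\}$ with this group. The resulting graph has only the colours $1,\dots,c-1$.

3. *Tensor products of realisable systems,* in which each vertex receives the tensor product of its algebras. Take the tensor product of the models. On a product of contractions, the error is at most the sum of the errors. Expanding in a fixed basis of product operators, the error at each vertex is at most a constant times that sum. The constant does not depend on the models.

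**Third step: reference frames.** We now embed an arbitrary system on $X$, approximately, into a tensor product of such blocks. We rotate the secret by a Haar-random unitary and append quantum reference frames, a device familiar from [20] and from covariant codes [21]. Each $y\in Y$ gets frames of its own and reads them only through its own algebra.

Fix a basis of $H$, and let a bar denote complex conjugation. For a unitary $U$ on $H$, put
$$
|U\rangle=d^{-1/2}\sum_iU|i\rangle\otimes|i\rangle .
$$
Let $m=N|Y|$, with $N$ to be chosen. Let $\mathcal F$ be the finite-dimensional space of homogeneous polynomials of degree $m+1$ in the entries of $U$, with the Haar inner product. It carries the unitary representation $(R(g)f)(U)=f(Ug)$. Define an isometry
$$
T:H\to\mathcal F\otimes(H\otimes H)^{\otimes m}\otimes H,\qquad (T\psi)(U)=|U\rangle^{\otimes m}\otimes U\psi. \tag{5}
$$
Allot $N$ of the $m$ pairs to each $y\in Y$. We make each tensor factor a system on $X$ as follows, with all vertices not listed being idle.

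| Factor | Algebras |
|---|---|
| $\mathcal F$ | $\operatorname{span}\{R(g):g\in M_z\text{ unitary}\}$ for each $z\in Z$ |
| second half of a pair allotted to $y$ | $\bar M_v$ for each $v\in Z\cup\{y\}$ |
| first half of any pair, and the last factor $H$ | $B(H)$ for each vertex of $Y$ |

By the second step, the tensor product of these systems is realisable. Write $\hat M_v$ for its algebras. We construct homomorphisms $\tau_v:M_v\to\hat M_v$ with $\tau_v(x)T\approx Tx$.

Since $(I\otimes\bar g)|Ug\rangle=|U\rangle$, every unitary $g$ satisfies
$$
\bigl(R(g)\otimes(I\otimes\bar g)^{\otimes m}\otimes I\bigr)T=Tg .
$$
For $z\in Z$ and $g\in M_z$, the operator in brackets lies in $\hat M_z$. So (F2) gives $\tau_z$ with $\tau_z(x)T=Tx$ exactly.

For $y\in Y$, choose a Hermitian basis $O_1,\dots,O_s$ of $B(H)\otimes\bar M_y$ with $\|O_l\|\le1$. Let $\mu(U)\in\mathbb R^s$ have entries $\langle U|O_l|U\rangle$. For $a\in B(H)$ and $x\in M_y$,
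$$
\langle U|a\otimes\bar x|U\rangle=d^{-1}\operatorname{tr}(a\,Ux^\dagger U^\dagger).
$$
Thus the map $x\mapsto UxU^\dagger$ on $M_y$ is a linear function of $\mu(U)$. It follows that there is a constant $\kappa$, independent of $N$, with
$$
\|U_1xU_1^\dagger-U_2xU_2^\dagger\|\le\kappa\,|\mu(U_1)-\mu(U_2)|\,\|x\|\qquad(x\in M_y). \tag{6}
$$

Divide the pairs allotted to $y$ into $s$ groups of $L=\lfloor N/s\rfloor$, ignoring any remainder. Consider measuring $O_l$ on every pair in the $l$-th group. Let $Q_j$ be the joint spectral projectors, and let $\hat\mu_j\in\mathbb R^s$ be the vector of sample means for outcome $j$. In the state $|U\rangle^{\otimes m}$, the outcome probabilities satisfy
$$
\sum_jp(j|U)\,|\hat\mu_j-\mu(U)|^2\le s/L .
$$
Choose a unitary $U_j$ that minimises $|\mu(U_j)-\hat\mu_j|$. Then $|\mu(U_j)-\mu(U)|\le2|\hat\mu_j-\mu(U)|$ for every $U$. Define
$$
\tau_y(x)=\sum_jQ_j\otimes U_jxU_j^\dagger ,
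$$
where the second operator acts on the last factor of (5). This is a homomorphism into $\hat M_y$. For $\|x\|\le1$ and a unit vector $\psi$, (6) gives
$$
\|(\tau_y(x)T-Tx)\psi\|^2=\int dU\sum_jp(j|U)\,\bigl\|(U_jxU_j^\dagger-UxU^\dagger)U\psi\bigr\|^2\le\frac{4\kappa^2s}{L}.
$$

Fix $N$ so large that this is at most $(\delta/2)^2$ for every $y$. Then choose a model $(\hat W,\hat\theta)$ of the product system with error at most $\delta/2$ everywhere and zero on colour $1$. Homomorphisms are contractive, so $(\hat WT,\hat\theta_v\circ\tau_v)$ is a model of the original system with error at most $\delta$. Its error is zero on colour $1$, since those vertices lie in $Z$. This proves Lemma 3, and with it Theorem 1. $\square$

*Proof of Theorem 2.* We load the $k$ copies onto $k$ fermions. The construction rests on the invariance of a totally antisymmetric state under a change of basis, which is also used in [22].

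Let $H$ be the fermionic Fock space over $\mathbb C^k\otimes\mathbb C^q$, with creation operators $a^\dagger(\cdot)$ and annihilation operators $a(\cdot)$. For each vertex $A$ of $X_\Gamma$, let $M_A$ be the even part of the algebra generated by the operators $a(f_A\otimes\xi)$, $\xi\in\mathbb C^q$. Operators of orthogonal modes anticommute, so these even algebras form a system on $X_\Gamma$.

Let $e_1,\dots,e_k$ be the standard basis of $\mathbb C^k$, and define the isometry
$$
S(\xi_1\otimes\cdots\otimes\xi_k)=(e_1\otimes\xi_1)\wedge\cdots\wedge(e_k\otimes\xi_k).
$$
For any orthonormal basis $b_1,\dots,b_k$ of $\mathbb C^k$, antisymmetry gives, up to a phase,
$$
S\psi^{\otimes k}=(b_1\otimes\psi)\wedge\cdots\wedge(b_k\otimes\psi). \tag{7}
$$
Taking $b_1=f_A$ shows that the modes $f_A\otimes\mathbb C^q$ hold exactly one fermion, whose internal state is $\psi$. Let $\Pi_A$ project onto the vacuum of these modes. Then
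$$
\tau_A(|i\rangle\langle j|)=a^\dagger(f_A\otimes|i\rangle)\,\Pi_A\,a(f_A\otimes|j\rangle)
$$
defines a homomorphism $\tau_A:B(\mathbb C^q)\to M_A$. By (7), $\tau_A(|\psi\rangle\langle\psi|)$ fixes $S\psi^{\otimes k}$.

Take a model $(W,\theta)$ with error at most $\delta$ and at most two owners per register. Hand each register to a player common to all its owners, and encode with $WS$. A minimal authorised set $A$ decodes using
$$
\mathcal R_A^\dagger(x)=\theta_A\tau_A(x)+\frac{\operatorname{tr}x}{q}\bigl(I-\theta_A\tau_A(I)\bigr).
$$
The projector $\theta_A\tau_A(|\psi\rangle\langle\psi|)$ moves the unit vector $WS\psi^{\otimes k}$ by at most $\delta$. So the fidelity is at least $1-\delta^2$.

For secrecy, the dealer also applies an independent, uniformly random generalised Pauli operator to each share. The keys are distributed by a perfect classical scheme for $\Gamma$ [2]. Authorised sets undo these operators. Unauthorised sets know nothing about the keys, so their quantum shares are maximally mixed. This proves (i).

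For (ii), consider the rotation axes of a regular icosahedron: $15$ two-fold, $10$ three-fold and $6$ five-fold. Join two axes if they are perpendicular and at least one of them is two-fold. We show in the Supplemental Material that this graph is not $3$-colourable. Represent the axes by unit vectors in $\mathbb R^3\subseteq\mathbb R^k$. Add $e_4,\dots,e_k$ as vertices, each adjacent to all other vertices. The resulting graph $X$ is not $k$-colourable, and adjacent vertices carry orthogonal vectors.

Every finite graph is some $X_\Gamma$. To see this, take one player for each vertex and one for each pair of distinct non-adjacent vertices. Let the minimal authorised set of $v$ consist of $v$ and the pairs that contain it.

It remains to obtain $\delta=0$ from Lemma 3(ii). Give colour $1$ to the three-fold and five-fold axes, and give every other vertex its own colour. Let $\Delta$ be the set of vectors of these other vertices. The reflections along the vectors in $\Delta$ generate a finite group $G_0$, since the reflection along a two-fold axis is a symmetry of the icosahedron.

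Let $G$ be generated by the Majorana unitaries
$$
\gamma(f\otimes w)=a(f\otimes w)+a^\dagger(f\otimes w),
$$
where $f\in\Delta$ and $w$ runs over the real basis $\{|j\rangle,\,i|j\rangle\}_j$ of $\mathbb C^q$. Conjugation by $\gamma(f\otimes w)$ acts on the real space of Majorana operators as minus the reflection along $f\otimes w$. The subspaces $\mathbb R^k\otimes w$ are mutually orthogonal in the real inner product, so these reflections generate the finite group $G_0^{2q}$.

An element of $G$ that acts trivially by conjugation is a scalar, because the Majorana operators generate $B(H)$. There are finitely many such scalars, since every element of $G$ has determinant $\pm1$. Hence $G$ is finite. For $f_A\in\Delta$, the algebra $M_A$ is spanned by even products of the operators $\gamma(f_A\otimes w)$, and these lie in $G$. Lemma 3(ii) now gives a model with zero error, and hence a scheme of fidelity $1$. $\square$

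## III. Conclusion, discussion, and open questions

We have shown that nesting and commutativity are the only constraints on distributing algebras of observables of a finite-dimensional secret, once an arbitrarily small reconstruction error is allowed. In the language of error correction, every finite-dimensional assignment of logical algebras to regions that obeys these two rules is realised by an approximate code. Together with [16], this shows that approximate QSS can enforce patterns of access that exact QSS cannot.

With several copies of the secret, the gain over colouring can be large. For $k$ divisible by $4$, the orthogonality graph on $\{\pm1\}^k$ has chromatic number exponential in $k$, by the Frankl–Rödl theorem [23]. By Theorem 2(i), $k$ copies nevertheless suffice for the corresponding access structure, with fidelity arbitrarily close to $1$.

Three questions remain open. Our proof gives no useful bound on share size, because each colour that is removed greatly enlarges both the Hilbert space and the graph. We do not know how small the shares can be. We also do not know which specifications can be realised with zero error, beyond the sufficient condition in Theorem 1. Finally, Theorem 2 does not determine the least number of copies that an access structure needs, and it does not settle the threshold case of [18].

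## Appendix: Supplemental Material

*Proof of (F1).* We use one share for each pair of owners, as Hayden and May do [24]. We rely on the theorem of [4, 5] that every monotone access structure without two disjoint authorised sets has an exact QSS scheme.

Let a register $Q$ have owner set $O$, with $|O|\ge3$. Regard the two-element subsets of $O$ as players, and let $A_o$ be the set of pairs that contain $o$. Any two of the sets $A_o$ intersect, so there is an exact scheme for $Q$ in which all of them are authorised. Let $T$ be its Stinespring isometry. Each share is owned by the corresponding pair of vertices, and the environment has no owner.

Since $A_o$ recovers $Q$ exactly, the channel to everything outside $A_o$ is constant. That channel has a minimal dilation $\xi\mapsto\xi\otimes\chi_o$, where $\chi_o$ purifies its output with an auxiliary space $Q_o$. By uniqueness of dilations,
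$$
T\xi=(J_o\otimes I)(\xi\otimes\chi_o)
$$
for an isometry $J_o$ from $Q\otimes Q_o$ into the shares of $A_o$. The homomorphism $\iota_o(x)=J_o(x\otimes I)J_o^\dagger$ therefore satisfies $\iota_o(x)T=Tx$.

Replace $W$ by $(T\otimes I)W$, and replace $\theta_o$ by $(\iota_o\otimes\mathrm{id})\circ\theta_o$ for each $o\in O$. The errors are unchanged. Repeat for every register with more than two owners. $\square$

*Proof of (F2).* For $b\in\operatorname{span}R(K)$ we have $bT=T(T^\dagger bT)$, and $b\mapsto T^\dagger bT$ is a homomorphism onto $M$. Its kernel is an ideal of a finite-dimensional $C^*$-algebra, and hence a direct summand. The map restricts to an isomorphism from the complementary summand onto $M$. Let $\theta$ be the inverse of this restriction. $\square$

*Proof that the icosahedral graph is not $3$-colourable.* We use three standard facts about the icosahedron.

- The two-fold axes split into five mutually perpendicular triples.
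- Each three-fold axis is perpendicular to three two-fold axes, spaced $60^\circ$ apart.
- Each five-fold axis is perpendicular to exactly five two-fold axes, spaced $36^\circ$ apart.

By symmetry and counting, each two-fold axis is perpendicular to exactly two five-fold axes, and these determine it. So the two-fold axes correspond to the $15$ pairs of five-fold axes.

Two-fold axes whose pairs overlap meet at a multiple of $36^\circ$. Hence each of the five perpendicular triples, and each of the ten $60^\circ$ triples, is a perfect matching of the six five-fold axes. These account for all $15$ perfect matchings.

Suppose there is a proper $3$-colouring. Each colour occurs in every perpendicular triple, and therefore on five two-fold axes. The corresponding five pairs avoid that colour. Three objects form only three pairs, so at least four five-fold axes avoid each colour. Each colour thus occurs on exactly two five-fold axes.

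A two-fold axis whose pair has two different colours must take the third colour. There are eight perfect matchings without a monochromatic pair, and each of them therefore displays all three colours. At most five of these are perpendicular triples. So some $60^\circ$ triple displays all three colours, which leaves no colour for its three-fold axis. $\square$

*Proof that the error in Theorem 1 cannot always be removed.* Let $H=Q_1\otimes Q_2$ consist of two qubits, and let $U=\operatorname{diag}(1,1,1,e^{i})$. Theorem 5.1 of [16] implies that two parties holding $Q_1$ and $Q_2$ cannot implement $U$ exactly using a shared state, local channels and one round of simultaneous messages, when all registers are finite-dimensional.

Assign $B(Q_1)$ to $\{1,2\}$, $B(Q_2)$ to $\{3,4\}$, $U^\dagger B(Q_1)U$ to $\{1,3\}$, and $U^\dagger B(Q_2)U$ to $\{2,4\}$. Let $M_A$ be generated by the algebras assigned to subsets of $A$. Then (a) holds.

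Suppose that $\mathcal E$, with Stinespring isometry $V$, is $0$-reconstructable. By (2), $\mathcal R_A^\dagger(x)V=Vx$ for all $x\in M_A$. Hence there are decoders, each with a qubit output, such that
$$
(\mathcal D_{12}\otimes\mathcal D_{34})\circ\mathcal E(\rho)=\rho,\qquad(\mathcal D_{13}\otimes\mathcal D_{24})\circ\mathcal E(\rho)=U\rho U^\dagger .
$$
Let $T_{12}$ and $T_{34}$ be Stinespring isometries of $\mathcal D_{12}$ and $\mathcal D_{34}$. The first identity gives $(T_{12}\otimes T_{34}\otimes I)V\psi=\psi\otimes\chi$ for a fixed state $\chi$.

Two parties who share $\chi$ can invert $T_{12}$ and $T_{34}$ locally. The first then holds shares $1,2$ of their joint input, and the second holds shares $3,4$. They exchange shares $2$ and $3$ simultaneously and apply $\mathcal D_{13}$ and $\mathcal D_{24}$. This implements $U$ exactly, a contradiction. $\square$
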